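# Exact Support Detection by Regularized Modified Basis Pursuit: Sharp Gaussian Thresholds and a Gap Where More Measurements Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether regularized modified basis pursuit (reg-mod-BP) finds the support entries missing from its prior when it has too few measurements to reconstruct the signal. For i.i.d. Gaussian matrices and i.i.d. prior errors obeying a mild regularity condition, we give sharp asymptotic thresholds on the number of measurements $n$ and on the size of the missing entries. The answer is not monotone in $n$. Let the support estimate have size $k$, with $u$ nonzeros and $\ell$ zeros outside it, and let $L=2u\log\ell=o(k)$. Suppose the prior error is uniform on the constraint box, of radius $\rho$, and the missing entries are large enough. Then, to leading order, their signed support is found exactly for $L<n<k-3L$. It is lost for larger $n$, and returns only when exact reconstruction sets in, above $n=k$. A sharp finite-sample bound shows that no differentiable-plus-polyhedral convex penalty on the known part avoids such a gap, unless it reconstructs the signal exactly. Just below the gap, and for $u\le\ell$, reg-mod-BP detects entries of order $\rho L\sqrt{\log\ell}/k$. No method improves on this by more than a constant factor.

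**Index Terms**—Compressive sensing, partially known support, support recovery, phase transitions

## I. INTRODUCTION

We study sparse reconstruction when a support estimate $T$ and a signal estimate $\mu_T$ are available. Modified-CS [2] minimizes the $\ell_1$ norm outside $T$. Lu and Vaswani [1] added the constraint that the solution stay within $\ell_\infty$ distance $\rho$ of $\mu_T$, and called the result reg-mod-BP. In recursive reconstruction, the set $\Delta$ of nonzeros outside $T$ must be found and passed to the next time instant. It is therefore natural to ask: *when reg-mod-BP cannot reconstruct the signal, does it still identify $\Delta$ exactly?*

The exact reconstruction theorems of [1], [3] and the $O(\rho)$ error bound of [1] all need $n\ge|T|+|\Delta|$. Gaussian thresholds with prior information, such as [4], concern reconstruction of the whole signal. For a quadratically penalized variant, [5] gives a sufficient condition for the solution to be supported on $T\cup\Delta$. Without a prior, the Lasso has a sharp threshold for signed support recovery [6], [7], above which further measurements do no harm. Certificates for support stability under polyhedral data constraints are studied in [8].

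We answer the question for Gaussian matrices, with matching necessary and sufficient conditions. We use the standard dual certificate approach of [6], [8]. The main observation is that the certificate of reg-mod-BP solves a quantile regression with $|T|$ data points and $n-|\Delta|$ parameters. Its norm blows up as this regression approaches interpolation, the mechanism behind double descent [9]. Regression errors are well understood when the dimensions are proportional [10], [11]. Our upper threshold lies much closer to interpolation, and there we apply Gaussian comparison to the residuals, in the spirit of work on minimum $\ell_1$ interpolation [12].

Sec. II sets up the problem and Sec. III gives the thresholds. Sec. IV treats other penalties and arbitrary detectors. Proofs are in the Appendix.

## II. REGULARIZED MODIFIED BASIS PURSUIT

We observe $y=Ax$, where $A$ is $n\times m$ with i.i.d. $N(0,1)$ entries. Reg-mod-BP solves
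$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad y=A\beta,\ \ \|\beta_T-\mu_T\|_\infty\le\rho. \tag{1}$$
The set $T$ and the vector $x_{T^c}$ are fixed. Let $\Delta$ be the support of $x_{T^c}$, and put $s=\mathrm{sgn}(x_\Delta)$ and $Z=(T\cup\Delta)^c$. Write
$$k=|T|,\quad u=|\Delta|\ge1,\quad \ell=|Z|,\quad L=2u\log\ell .$$
We say that $\beta$ *detects* $\Delta$ if $\mathrm{sgn}(\beta_{T^c})=\mathrm{sgn}(x_{T^c})$. No thresholding is applied. The prior error $\nu=\mu_T-x_T$ is independent of $A$.

Suppose $\|\nu\|_\infty<\rho$. If $n\ge k+u$, then $A_{T\cup\Delta}$ is injective, so detection is the same as exact reconstruction. No box constraint is active at $x$, so this is in turn the same as success of modified-CS. After projecting out the range of $A_T$, that is basis pursuit with $n-k$ Gaussian measurements. For $u=o(\ell)$ its threshold is known to be $n-k=(2+o(1))u\log(\ell/u)$ [13], [14].

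From now on we take $u<n<k+u$, and put
$$p=n-u,\qquad q=k+u-n,\qquad p+q=k .$$
Here (1) almost surely does not return $x$ when $\|\nu\|_\infty<\rho$ (Lemma 1).

Let $g\sim N(0,1)$ be independent of a single prior error $\nu_i$. For $\sigma>0$, let $\xi$ be the point of $[(\nu_i-\rho)/\sigma,(\nu_i+\rho)/\sigma]$ nearest to $g$, and let $\zeta=g-\xi$. Define
$$a(\sigma)=\Pr(\zeta=0),\qquad b(\sigma)=1-a(\sigma),\qquad e(\sigma)=\mathbb E\,\xi\zeta .$$
Gaussian integration by parts gives
$$\mathbb E\,g\xi=a,\quad \mathbb E\,g\zeta=b,\quad \mathbb E\,\xi^2=a-e,\quad \mathbb E\,\zeta^2=b-e. \tag{2}$$
By Cauchy–Schwarz $a^2\le a-e$, so $e\le ab$.

**Assumption 1:** The $\nu_i/\rho$ are i.i.d. with a fixed law on $(-1,1)$, and $b(\sigma)/e(\sigma)$ stays bounded as $\sigma/\rho\to0$.

The uniform errors used in the error comparisons of [1] satisfy this. With $Q$ the Gaussian tail function, they give, as $\sigma/\rho\to0$,
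$$b=\frac\sigma\rho\int_0^{2\rho/\sigma}\!Q(t)\,dt\sim\frac{\sigma}{\sqrt{2\pi}\,\rho},\qquad e=\frac\sigma\rho\int_0^{2\rho/\sigma}\!t\,\mathbb E(g-t)_+\,dt\sim\frac b3. \tag{3}$$
So does any law with compact support in $(-1,1)$. In that case $e\sim b$, because $t\,\mathbb E(g-t)_+/Q(t)\to1$ as $t\to\infty$.

## III. EXACT DETECTION

The function $a$ decreases continuously from 1 to 0. Define $\sigma$, the *effective number of measurements* $n_{\rm eff}$, and $\lambda$ by
$$a(\sigma)=p/k,\qquad n_{\rm eff}=k\,e(\sigma),\qquad \lambda=\sqrt{n_{\rm eff}/u}.$$
Note that $0<n_{\rm eff}\le pq/k$.

**Theorem 1 (Detection Thresholds):** Fix $\varepsilon\in(0,1)$. Consider a sequence of problems with $\ell\to\infty$ and $u<n<k+u$ that satisfies Assumption 1.

1) Suppose
$$n_{\rm eff}\ge(1+\varepsilon)L\quad\text{and}\quad\min_{j\in\Delta}|x_j|\ge(1+\varepsilon)\,\sigma\big(\lambda+\sqrt{2\log u}\big). \tag{4}$$
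Then, with probability tending to one, (1) has a unique minimizer and it detects $\Delta$.

2) Suppose
$$n_{\rm eff}\le(1-\varepsilon)L\quad\text{or}\quad\max_{j\in\Delta}|x_j|\le(1-\varepsilon)\,\sigma\big(\lambda+\sqrt{2\log u}\big).$$
Then, with probability tending to one, no minimizer detects $\Delta$.

No proportionality between the dimensions is required. For example, $u$ may be fixed and $k-n$ may be logarithmic in $k$. Since $n_{\rm eff}$ is small at both ends of the range of $n$, we get the following.

**Corollary 1 (The Gap):** In Theorem 1, let the $\nu_i$ be uniform on $(-\rho,\rho)$ and let $L=o(k)$. With probability tending to one:

| Number of measurements | Outcome |
|---|---|
| $u<n\le(1-\varepsilon)L$ | $\Delta$ is not detected |
| $(1+\varepsilon)L\le n\le k-(3+\varepsilon)L$ | $\Delta$ is detected if the amplitude condition in (4) holds |
| $k-(3-\varepsilon)L\le n<k+u$ | $\Delta$ is not detected, however large $x_\Delta$ is |

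By Sec. II, when $u=o(\ell)$ detection returns only at $n-k\sim2u\log(\ell/u)$. There are thus three transitions. Inside the gap around $n=k$, *discarding measurements restores exact detection* of large enough entries.

At the lower edge of the gap, small entries suffice. Let $u\le\ell$ and $(3+\varepsilon)L\le k-n=O(L)$. By (3), $\sigma\sim\sqrt{2\pi}\rho\,q/k$ and $\lambda=O(\sqrt{\log\ell})$. The amplitude threshold in (4) is then of order
$$\rho\,\frac{k-n}{k}\sqrt{\log\ell}. \tag{5}$$
This can be far smaller than $\rho$, although each of the $k$ "known" entries is uncertain by $\rho$.

## IV. LIMITS FOR OTHER METHODS

We first ask whether another use of the prior would close the gap. Consider
$$\min_\beta\ \|\beta_{T^c}\|_1+f(\beta_T-x_T)\quad\text{s.t.}\quad y=A\beta. \tag{6}$$
Here $f=f_1+f_2$, where $f_1$ is finite, convex and differentiable, and $f_2$ is proper, convex and polyhedral (it may take the value $+\infty$). The function $f$ must be independent of $A$, but may depend on $\mu$ and even on $x$. This covers (1) with any radius, modified-CS, weighted $\ell_1$, and $\ell_1$ or squared $\ell_2$ penalties on $\beta_T-\mu_T$.

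**Theorem 2 (The Gap Is Unavoidable):** Let $u<n<k+u$. For every such $f$,
$$\Pr(\text{some minimizer }\beta\ne x\text{ of (6) detects }\Delta)\le\mathbb E\big(1-2Q(\Lambda)\big)^\ell, \tag{7}$$
where, with three independent chi-square variables,
$$\Lambda^2=\frac{\chi^2_{p+1}}{u\,(1+\chi^2_p/\chi^2_{q+1})}.$$
Equality is attained by $f=\|\cdot\|_2^2$ in the limit $\min_\Delta|x_j|\to\infty$. The bound tends to zero if $\ell\to\infty$ and $pq/k\le(1-\varepsilon)L$.

So, short of exact reconstruction, every program (6) fails for $k-(1-\varepsilon)L\le n<k+u$. It fails throughout $u<n<k+u$ if $k\le(8-\varepsilon)u\log\ell$, which is the regime of the small simulations in [1]. The theorem concerns the exact data constraint and does not cover the Lasso.

We next compare (5) with arbitrary detectors.

**Theorem 3 (Smallest Detectable Amplitude):** Fix $\mu$, and let $x_T=\mu_T-\nu$ with $\nu$ uniform on $(-\rho,\rho)^k$. Let $\Delta$ be an independent, uniformly random $u$-subset of $T^c$, and let $x_j=x_*>0$ on $\Delta$. If $k-n\ge6$, then every estimator $\hat\Delta(A,y,T,\mu)$ satisfies
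$$\Pr(\hat\Delta=\Delta)\le\frac{1}{\log(\ell+1)}\left(\log2+C\,\frac{x_*^2}{\rho^2}\,\frac{nk}{(k-n)^2}\right),$$
where $C$ is an absolute constant.

When $n\sim k$, reliable detection therefore needs amplitudes of order (5). At the lower edge of its gap, reg-mod-BP is optimal among all methods up to a constant factor.

For Gaussian prior errors of the same variance, the same proof shows that $x_*$ must be at least of order $\rho\sqrt{(k-n)\log\ell/n}$. This exceeds (5) by the unbounded factor $\sqrt{k/(k-n)}$. Hence no guarantee that uses the prior error only through $\|\nu\|_2$ can reach (5). Examples are the error bounds of [5] and Lasso results applied to $y-A\mu$. The gain has the same origin as the fast rates of consistent reconstruction under uniform noise [15].

## V. CONCLUSIONS

For Gaussian measurements and regular i.i.d. prior errors, we determined when reg-mod-BP finds the missing support without reconstructing the signal. It can do so with fewer measurements than the size of $T$, but not with nearly that many. The gap is shared by all programs (6) that do not reconstruct exactly. For uniform errors, reg-mod-BP has order-optimal sensitivity just below the gap. Noisy and structured measurements are not treated here.

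## VI. APPENDIX

We write $\|\cdot\|$ for the Euclidean norm and $Y\simeq Y'$ when $Y/Y'\to1$ in probability. The abbreviation w.h.p. means with probability tending to one. We pass to subsequences freely.

### A. Key Lemmas

We use the inverse Wishart identity in the following form. Let $X$ be a $k\times p$ standard Gaussian matrix. Let $z\in\mathrm{range}(X)$ be determined by $\mathrm{range}(X)$ and by variables independent of $X$. Then
$$\|X^+z\|^2=\|z\|^2/\chi^2_{k-p+1}, \tag{8}$$
with the chi-square independent of $z$. Indeed, in an orthonormal basis of the range, $XX'$ is a Wishart matrix independent of the range.

Let $w_0=A_\Delta(A_\Delta'A_\Delta)^{-1}s$ and $\omega=\|w_0\|$, so that $\omega^2=u/\chi^2_{p+1}$. Let the $p$ columns of $U$ be an orthonormal basis of $\mathrm{range}(A_\Delta)^\perp$. Put
$$X=A_T'U,\qquad v=A_T'w_0/\omega .$$
Then $[v\ X]$ is a $k\times(p+1)$ standard Gaussian matrix independent of $A_\Delta$. The solutions of $A_\Delta'w=s$ are
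$$w=w_0+\omega U\theta,\qquad A_T'w=\omega(v+X\theta),\qquad\|w\|^2=\omega^2(1+\|\theta\|^2). \tag{9}$$

Call $(h_T,\theta)$ a *pair* if $X'h_T=0$ and $\omega(v+X\theta)\in\partial f(h_T)$. A pair defines $w$ by (9). It also defines a vector $h\in\ker A$, through $h_\Delta=-A_\Delta^+A_Th_T$ and $h_Z=0$.

For reg-mod-BP, $f$ is the indicator function of $B=\prod_i[\nu_i-\rho,\nu_i+\rho]$. Its conjugate is $c(z)=\langle\nu,z\rangle+\rho\|z\|_1$. Pairs are then the optimal solutions of the dual linear programs
$$V=\max\{\langle v,h_T\rangle:h_T\in B,\ X'h_T=0\}=\min_\theta c(v+X\theta). \tag{10}$$
The minimization is the quantile regression mentioned in Sec. I.

**Lemma 1:** Almost surely, the following hold.

1) The vector $x+h$ is a minimizer of (6) that detects $\Delta$ if and only if $h$ comes from a pair with
$$\min_{j\in\Delta}s_j(x_j+h_j)>0\quad\text{and}\quad\|A_Z'w\|_\infty\le1. \tag{11}$$

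2) If a pair has $h_T\ne0$, then $\theta$ is the unique minimizer of $F(\theta)=f^*(\omega(v+X\theta))$.

3) For reg-mod-BP with $\|\nu\|_\infty<\rho$ there is exactly one pair, and it has $h_T\neq0$. Under (11), the minimizer of (1) is unique.

**Lemma 2:** Under Assumption 1, if $\min(p,q)\to\infty$, the solution of (10) satisfies
$$1+\|\theta\|^2\simeq p/n_{\rm eff},\qquad V\simeq\sigma\sqrt{p\,n_{\rm eff}},\qquad\|h_T\|^2+V^2/p\simeq\sigma^2p .$$

Its proof uses Gordon's comparison inequality in the form of [11]. Let $G,g,\tilde g$ be independent standard Gaussian arrays. For compact sets $S_1,S_2$ and a continuous function $H$, put
$$\Phi=\min_{z\in S_1}\max_{\psi\in S_2}\ \psi'Gz+H(z,\psi),$$
$$\tilde\Phi=\min_{z\in S_1}\max_{\psi\in S_2}\ \|z\|\langle\tilde g,\psi\rangle+\|\psi\|\langle g,z\rangle+H(z,\psi).$$
Then $\Pr(\Phi<t)\le2\Pr(\tilde\Phi\le t)$. If the sets are convex and $H$ is convex-concave, then also $\Pr(\Phi>t)\le2\Pr(\tilde\Phi\ge t)$.

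**Lemma 3:** Let $G$ be $q\times k$ standard Gaussian, and let $g\sim N(0,I_k)$ and $\chi=(\chi_q^2)^{1/2}$ be independent. Put $\mathcal C=\{z:\langle g,z\rangle\ge\chi\|z\|\}$, and let $K\subset\mathbb R^k$ be compact.

1) $\Pr(K\cap\ker G\ne\emptyset)\le2\Pr(K\cap\mathcal C\ne\emptyset)$.

2) If $K$ is convex, $\Pr(K\cap\ker G=\emptyset)\le2\Pr(K\cap\mathcal C=\emptyset)$.

3) Let $K$ be convex and $J\subset[0,\infty)$ closed. The probability that $G'\psi\in K$ for some $\psi$ with $\|\psi\|\in J$ is at most twice the probability that some $\alpha\in J$ satisfies
$$\alpha(\langle g,z\rangle-\chi\|z\|)\le\max_{h\in K}\langle h,z\rangle\quad\text{for all }z. \tag{12}$$

*Proof:* For 1) and 2), apply the comparison to $\min_{z\in K}\max_{\|\psi\|\le1}\psi'Gz$ and let $t\downarrow0$. For 3) and bounded $J$, apply it with the roles of $z$ and $\psi$ exchanged to
$$\min_{\|\psi\|\in J}\mathrm{dist}(G'\psi,K)=\min_{\|\psi\|\in J}\ \max_{\|z\|\le1}\Big(\psi'Gz-\max_{h\in K}\langle h,z\rangle\Big),$$
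and use $\langle\tilde g,\psi\rangle\ge-\chi\|\psi\|$. Unbounded $J$ follows by a monotone limit. ∎

### B. Proof of Lemma 1

Part 1) restates the KKT conditions. These are necessary and sufficient because all constraints are polyhedral.

For 2), the Fenchel–Young inequality gives $F(\theta')\ge\omega\langle v,h_T\rangle-f(h_T)$ for all $\theta'$. Equality holds exactly when $(h_T,\theta')$ is a pair. So $\theta$ minimizes $F$, and any other minimizer $\theta'$ also forms a pair with $h_T$.

Partition the domain of $f_2$ into finitely many relatively open polyhedra on which $f_2$ is affine. Let $W$ be the linear span of the one containing $h_T$. The vector $\omega X(\theta-\theta')$ is a difference of subgradients of $f_2$ at $h_T$, so it is orthogonal to the directions of that polyhedron. It is also orthogonal to $h_T$, and hence to $W$.

Almost surely $X'$ has full rank on each of the finitely many possible spaces $W$. On our $W$ it is not injective, since $X'h_T=0$. So it maps $W$ onto $\mathbb R^p$, and $\theta=\theta'$.

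For 3), the polytope $B\cap\ker X'$ has dimension $q\ge1$ and contains 0 in its relative interior. As $v$ is an independent Gaussian vector, the maximizer in (10) is unique and nonzero. By 2), the pair is unique.

Since $A_Z$ is independent of $w$, (11) almost surely implies $\|A_Z'w\|_\infty<1$. Every minimizer $\beta$ satisfies the KKT conditions with this same $w$. Thus $\beta_Z=0$ and $(\beta_T-x_T,\theta)$ is a pair, which gives $\beta=x+h$. ∎

### C. Proof of Theorem 2

If $x+h\ne x$ detects $\Delta$, then $h_T\ne0$, because $A_\Delta$ is injective. By Lemma 1, the event in (7) implies that $F$ has a unique minimizer $\theta$ and that $\|A_Z'w\|_\infty\le1$. Given $A_{T\cup\Delta}$ and $f$, the last condition has probability $(1-2Q(1/\|w\|))^\ell$. By (9) this decreases in $\|\theta\|$.

Write $v=X\theta_0+v^\perp$ with $\theta_0=X^+v$. Then $F(\theta)=f^*(\omega(v^\perp+X(\theta+\theta_0)))$. Hence uniqueness of the minimizer, and the vector $\vartheta=\theta+\theta_0$, are determined by $(X,v^\perp,\omega,f)$. Given these variables, $\theta_0$ is a centered Gaussian vector. Anderson's inequality [16] gives, conditionally,
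$$\Pr(\|\vartheta-\theta_0\|\le t)\le\Pr(\|\theta_0\|\le t)\quad\text{for all }t .$$
So replacing $\theta$ by $\theta_0$ gives an upper bound. By (8), $\|\theta_0\|^2=\chi^2_p/\chi^2_{q+1}$, and this is independent of $\omega$. This proves (7).

For $f=\|\cdot\|^2$, the pair is $(\omega v^\perp/2,-\theta_0)$. The first condition in (11) holds with probability tending to one as $\min_\Delta|x_j|\to\infty$. This gives equality in the limit.

Finally, if $\min(p,q)\to\infty$ then $u\Lambda^2\simeq pq/k$. If $\min(p,q)$ is bounded, so is $\mathbb E\,u\Lambda^2=(p+1)(q+1)/(k+1)$. In both cases $pq/k\le(1-\varepsilon)L$ implies $\Lambda^2\le(2-\varepsilon)\log\ell$ w.h.p. Then $\ell Q(\Lambda)\to\infty$, and the bound tends to zero. ∎

### D. Proof of Lemma 2

Rescale so that $\rho=1$. Recall that $a=p/k$ and $b=q/k$.

**Case 1: $a\to0$.** Then $\sigma\to\infty$, $\sigma a\to\sqrt{2/\pi}$ and $a-e\le4/\sigma^2$. Hence $e\sim a$, that is, $n_{\rm eff}\sim p$.

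The function $c$ is a sum of $k$ scalar 2-Lipschitz functions vanishing at 0. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{\|t\|=1}\Big|c([v\ X]t)-k\sqrt{2/\pi}\Big|=O(\sqrt{kp})=o(k).$$
By homogeneity, $c(v+X\theta)\simeq k\sqrt{2/\pi}\,(1+\|\theta\|^2)^{1/2}$ uniformly in $\theta$. So the minimizer has $\|\theta\|\to0$ in probability, and $V\simeq k\sqrt{2/\pi}\sim\sigma p$. Also $\|h_T\|^2\le4k=o(\sigma^2p)$. All three claims follow.

**Case 2: $a$ is bounded away from 0.** Then $\sigma$ is bounded. By Assumption 1 and continuity, $e/b$ is bounded away from 0. Constants below may depend on these bounds. Put
$$\kappa_0=\sqrt{e/a},\qquad R=\sqrt{1-\kappa_0^2},\qquad V_0=\sigma ka\kappa_0=\sigma ke/\kappa_0=\sigma\sqrt{p\,n_{\rm eff}} .$$
Then $\kappa_0^2$ is of order $b$, and $R^2\ge a$ because $e\le ab$.

The quantities $X\theta$, $h_T$ and $V$ depend on $X$ only through its range. We realize that range as $\ker G$, with $G$ as in Lemma 3, and apply Lemma 3 conditionally on $(v,\nu)$.

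Fix a small $t\ne0$ of either sign. Let $\kappa=(1+t)\kappa_0$ and $\bar\kappa=\sqrt{1-\kappa^2}$. Split the standard Gaussian vector $\gamma=\kappa v+\bar\kappa g$ coordinatewise as $\gamma=\xi+\zeta$, as in Sec. II. Then $\sigma\xi\in B$ and $c(\zeta)=\sigma\langle\xi,\zeta\rangle$. Put
$$\phi=\kappa v-\zeta=\xi-\bar\kappa g,\qquad\tau^2=\bar\kappa^2+(e/b)\,t(2+t).$$
Since $\tau$ and $\bar\kappa$ are both $R+O(t)$,
$$\tau-\bar\kappa=(e/b)\,t/R+O(t^2). \tag{13}$$
We claim that
$$\langle\xi,v\rangle\simeq ka\kappa,\quad c(\zeta)\simeq\sigma ke,\quad-\langle g,\phi\rangle\simeq q\bar\kappa,\quad\|\phi\|^2\simeq q\tau^2. \tag{14}$$
By (2), the right-hand sides are the exact means. The first sum has variance at most $3k$ and squared mean of order $kq$.

For the other three, use $Q(r+r')\le Q(r)\exp(-rr'-r'^2/2)$ for $r,r'\ge0$. It gives $\mathbb E(\xi_i\zeta_i)^2\le2b$ and $\mathbb E\zeta_i^4\le8b$. Hence
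$$\mathbb E\,g_i^2\zeta_i^2\le\mathbb E(1+\gamma_i^2)\zeta_i^2=\mathbb E\zeta_i^2+\mathbb E(\xi_i\zeta_i+\zeta_i^2)^2=O(b).$$
As $\kappa^2=O(b)$, each of these sums has variance $O(q)$ and mean of order $q$, apart from the factor $\sigma$. Chebyshev's inequality proves (14).

*Step 1: upper bound on $V$.* Take $t<0$ and $z=-\phi/\kappa$. By (14),
$$c(v+z)=c(\zeta)/\kappa\simeq V_0/(1+t),\qquad\langle g,z\rangle/\|z\|\simeq\sqrt q\,\bar\kappa/\tau .$$
By (13), $\bar\kappa/\tau$ exceeds 1 by a fixed amount, so $z\in\mathcal C$ w.h.p. Apply Lemma 3, part 2), to the compact convex set $\{z:c(v+z)\le V_0/(1+2t)\}$. Since $|t|$ is arbitrarily small, $V\le(1+o_P(1))V_0$.

*Step 2: lower bound on $V$, and the norm of $\theta$.* For every $z\in\mathcal C$,
$$c(v+z)/\sigma\ge\langle\xi,v\rangle+\bar\kappa\langle g,z\rangle+\langle\phi,z\rangle\ge\langle\xi,v\rangle+(\bar\kappa\chi-\|\phi\|)\|z\| .$$
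Write $\|z\|=r\sqrt q\,R/\kappa_0$. By (13) and (14), the right side divided by $ka\kappa_0$ equals $1+t(1-r)+(O(t^2)+o_P(1))(1+r)$. Using both $t$ and $-t$, with $t>0$, we obtain uniformly over $z\in\mathcal C$
$$c(v+z)/V_0\ge1+t|1-r|-(Ct^2+o_P(1))(1+r). \tag{15}$$

Fix $\delta\in(0,1)$. If $|1-r|\ge\delta$, then $1+r\le3|1-r|/\delta$. So for small enough $t$, w.h.p., (15) is at least $1+t\delta/2$ when $|1-r|\ge\delta$, and at least $1-4Ct^2$ for all $r$.

Apply Lemma 3, part 1), to the compact sets
$$\{z:c(v+z)\le(1-5Ct^2)V_0\},\qquad\{z:c(v+z)\le(1+t\delta/3)V_0,\ |1-r|\ge\delta\}.$$
Together with Step 1, this gives $V\simeq V_0$ and $\|X\theta\|^2\simeq qR^2/\kappa_0^2$. By (8), $\|\theta\|^2=\|X\theta\|^2/\chi^2_{q+1}$. Therefore $1+\|\theta\|^2\simeq1/\kappa_0^2=p/n_{\rm eff}$.

*Step 3: the norm of $h_T$.* Write $h_T=G'\psi$. By Step 2, w.h.p. $h_T$ lies in
$$K=\{h\in B:\langle v,h\rangle\ge(1-t^2)V_0\}.$$
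Suppose $\alpha=r\sigma R$ satisfies (12), and take $z=-\phi=\zeta-\kappa v$. The right side of (12) is at most
$$c(\zeta)-\kappa(1-t^2)V_0=\sigma ke\,(-t+O(t^2)+o_P(1)).$$
The left side equals
$$\alpha q(\bar\kappa-\tau+o_P(1))=r\sigma ke\,(-t+O(t^2)+o_P(1)).$$
Using both signs of $t$ gives $|t||1-r|\le(Ct^2+o_P(1))(1+r)$. For small $|t|$, this forces $|1-r|<\delta$ w.h.p.

By Lemma 3, part 3), $\|\psi\|\simeq\sigma R$. Identity (8), applied to $G'$, gives
$$\|h_T\|^2=\|\psi\|^2\chi^2_{p+1}\simeq\sigma^2R^2p=\sigma^2(p-n_{\rm eff}).$$
Adding $V^2/p\simeq\sigma^2n_{\rm eff}$ completes the proof. ∎

### E. Proofs of Theorem 1 and Corollary 1

If $\min(p,q)$ is bounded, then (4) eventually fails. In that case Theorem 2 and Lemma 1 show that detection fails w.h.p. So let $\min(p,q)\to\infty$. It suffices to examine the two conditions in (11).

By (9) and Lemma 2, $\|w\|\simeq1/\lambda$. Given $w$, the entries of $A_Z'w$ are i.i.d. $N(0,\|w\|^2)$. Hence
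$$\|A_Z'w\|_\infty\simeq\sqrt{2\log\ell}/\lambda=\sqrt{L/n_{\rm eff}}. \tag{16}$$
This proves failure when $n_{\rm eff}\le(1-\varepsilon)L$. In all remaining cases $\lambda\to\infty$.

Let the columns of $O$ be an orthonormal basis of $s^\perp$. Write
$$h_\Delta=h_1s/\sqrt u+Oh_2,\qquad a_1=A_\Delta s/\sqrt u,\qquad A_2=A_\Delta O .$$
Since $\langle s,h_\Delta\rangle=-\langle w_0,A_Th_T\rangle$, we have $h_1=-\omega V/\sqrt u$.

The vector $(h_T,h_1)$ is the unique minimizer of $h_1$ subject to $h_T\in B$ and $A_Th_T+a_1h_1\in\mathrm{range}(A_2)$. It therefore depends on $[A_T\ a_1]$ only through its projection onto $\mathrm{range}(A_2)^\perp$. Given $A_2$, the complementary projection is an independent Gaussian matrix. As $h_2=-A_2^+(A_Th_T+a_1h_1)$, identity (8) gives the representation
$$h_\Delta=-\frac{\omega V}{u}\,s+\left(\frac{\|h_T\|^2+\omega^2V^2/u}{\chi^2_{p+2}}\right)^{1/2}\Big(I-\frac{ss'}{u}\Big)\tilde g,\qquad\tilde g\sim N(0,I_u).$$
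By Lemma 2, the two scalar coefficients satisfy $\omega V/u\simeq\sigma\lambda$ and $(\cdots)^{1/2}\simeq\sigma$. The maximum of $u$ standard Gaussians, minus their average, is $\sqrt{2\log u}+O_P(1)$. Since $\lambda\to\infty$,
$$\max_{j\in\Delta}(-s_jh_j)\simeq\sigma\big(\lambda+\sqrt{2\log u}\big). \tag{17}$$
Theorem 1 follows from (16), (17) and Lemma 1.

For Corollary 1, note that $u=o(L)$. If $p/k\to0$, then $n_{\rm eff}\sim p$ by Case 1 above. If $q/k\to0$, then $n_{\rm eff}\sim q/3$ by (3). If both ratios are bounded away from zero, $n_{\rm eff}$ is of order $k$, and so eventually exceeds $2L$. Theorem 1 now gives all three rows. ∎

### F. Proof of Theorem 3

Rescale so that $\rho=1$, and put $d=k-n$. Reveal $u-1$ randomly chosen elements of $\Delta$. The last element $J$ is uniform on $\ell+1$ indices, and the data reduce to $A$ and $Y=-A_T\nu+x_*A_J$.

Let $\mathsf h$ denote differential entropy and let $g\sim N(0,I_n)$. Conditioning reduces entropy, so
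$$I(J;Y\mid A)\le\mathsf h(A_T\nu+x_*g\mid A_T)-\mathsf h(A_T\nu\mid A_T). \tag{18}$$
By de Bruijn's identity [17], the right side is half the integral, over $0<t<x_*^2$, of the averaged trace Fisher information of $Y_t=A_T\nu+\sqrt t\,g$. We bound this with a vector field, the device used for marginals in [18].

Let $D$ be diagonal with entries $D_i=1-|\nu_i|$, and let $M=A_TD^2A_T'$. For $z\in\mathbb R^n$ put $\Psi(\nu)=D^2A_T'M^{-1}z$, so that $A_T\Psi=z$. Each $\Psi_i$ vanishes at $\nu_i=\pm1$, and
$$\partial_i\Psi_i=-2\,\mathrm{sgn}(\nu_i)\,D_i(1-l_i)\,A_i'M^{-1}z,\qquad l_i=D_i^2A_i'M^{-1}A_i\in[0,1].$$
The signs are independent, symmetric and independent of $D$. Thus, given $A_T$,
$$\mathbb E(\mathrm{div}\,\Psi)^2\le4\,\mathbb E\sum_iD_i^2(A_i'M^{-1}z)^2=4\,\mathbb E\,z'M^{-1}z .$$
This is finite by (20) below, which also justifies integration by parts in each $\nu_i$. For every smooth, compactly supported $\varphi$ we obtain
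$$\mathbb E\,\partial_z\varphi(Y_t)=-\mathbb E[\varphi(Y_t)\,\mathrm{div}\,\Psi].$$
So the score of $Y_t$ in direction $z$ is $\mathbb E[\mathrm{div}\,\Psi\mid Y_t]$. Summing over an orthonormal basis yields
$$I(J;Y\mid A)\le2x_*^2\,\mathbb E\,\mathrm{tr}\,M^{-1}=2x_*^2\,n\,\mathbb E(M^{-1})_{11}. \tag{19}$$

Let the $d+1$ columns of $N$ be an orthonormal basis of the orthogonal complement of rows $2,\dots,n$ of $A_T$. Let $\tilde g\sim N(0,I_{d+1})$ be the first row in this basis. It is independent of $(N,D)$. The Schur complement formula gives
$$1/(M^{-1})_{11}=\min\{\|Dz\|^2:N'z=\tilde g\}=\tilde g'H^{-1}\tilde g,\qquad H=N'D^{-2}N .$$

Put $j=\lfloor d/3\rfloor\ge2$. Write $H=H_1+H_2$, where $H_1$ collects the terms with the $j$ smallest $D_i$. The uniform order statistics satisfy $\mathbb ED_{(i)}^{-2}=k(k-1)/((i-1)(i-2))$ for $i\ge3$. Each row of $N$ has mean squared norm $(d+1)/k$. Hence $\mathbb E\,\mathrm{tr}\,H_2\le(d+1)k/(j-1)$.

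Since $H_1$ has rank at most $j$, Weyl's inequality shows that $H$ has at least $d+1-2j\ge j+1$ eigenvalues no larger than $\mathrm{tr}\,H_2/j$. Using $\mathbb E(1/\chi^2_{j+1})=1/(j-1)$, we get
$$\mathbb E(M^{-1})_{11}\le\frac{(d+1)k}{j(j-1)^2}\le\frac{Ck}{d^2}. \tag{20}$$
Fano's inequality with (19) and (20) proves the theorem.

If instead $\nu_i\sim N(0,1/3)$, then (18) is at most $\frac32x_*^2\,\mathbb E\,\mathrm{tr}(A_TA_T')^{-1}=3x_*^2n/(2(d-1))$. This gives the Gaussian comparison in Sec. IV. ∎
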